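# Monotone associative criteria in stochastic shortest path problems are additive up to a bounded number of steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far an associative criterion can be from a function of an ordinary sum. The operator is assumed to be associative and nondecreasing in each argument, with the least element as its unit. It need not be continuous, commutative or cancellative. For any element $z$, we assign weights to the costs that are bounded by a power of $z$. Every accumulation of such costs with total weight $s$ then lies between two powers of $z$ whose exponents are within $C$ of $s$, where $C$ is an absolute constant. For a finite stochastic shortest path problem in which every policy reaches the target, this yields a policy that remembers only a rank and a running sum. Its loss is at most $2C$ times the supremum of the gaps between consecutive powers of a cost. Examples show that an error of this order can occur and that monotonicity in one argument is not enough.

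**Keywords:** shortest path problem; Markov decision process; associative criterion; invariant imbedding; totally ordered monoid; additive generator

## 1. Introduction

In a stochastic shortest path problem with an associative criterion, the costs $Y_1,\dots,Y_\tau$ met on the way to a target node are combined by an associative operator $\circ$, and the expectation of $Z=Y_1\circ\cdots\circ Y_\tau$ is minimized.

Maruyama [10] studied the deterministic problem. Ohtsubo [13] introduced the stochastic one and treated it by adjoining the accumulated cost to the state. Related criteria appear in reinforcement learning; see Veviurko et al. [17] for the maximum and Tang et al. [16] for general recursive aggregations. A separate theory deals with the expected utility of an ordinary sum of costs, as in Bäuerle and Rieder [1]. It is natural to ask how much more general the associative model is.

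Under extra assumptions the answer is classical. By Mostert and Shields [12] and Ling [9], a continuous t-conorm is an ordinal sum of rescaled additions. Clifford [2] obtained an exact representation under a solvability condition. If the powers $z,\ z\circ z,\dots$ increase strictly for ever, Hölder's argument gives exactly additive weights (see Fuchs [4]).

These results do not cover a general operator whose powers become constant, as they do on every finite cost scale. Exact representations can then fail, as Evans et al. [3] and Mayor and Monreal [11] showed. One can still locate each cost between two consecutive powers of $z$, as with the standard sequences of Krantz et al. [8]. This loses one power for every cost, so the error bound grows with the length of the path.

In this paper we prove that, for operators nondecreasing in both arguments, a bounded error suffices for the whole path. The bound does not depend on the operator, the number of distinct costs or the length of the path. We know of no earlier bound of this kind when the powers become constant. Our constant is $C=10^6$, and we have not tried to optimize it.

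Section 2 fixes the model. Section 3 proves the representation theorem. Section 4 derives nearly optimal policies that use a sum in place of the imbedded parameter. Section 5 gives examples that mark the limits of these results.

## 2. Notations and formulation

Let $B$ be a set of real numbers with a binary operator $\circ$. We use the four conditions of [13]:

(i) $B$ is closed under $\circ$;

(ii) $\circ$ is associative;

(iii) $B$ contains a unit $e$;

(iv) $x\le x\circ y$ and $x\le y\circ x$ for all $x,y\in B$.

Except in Example 5.3 we also assume:

(v) if $y\le y'$, then $x\circ y\le x\circ y'$ and $y\circ x\le y'\circ x$.

All seven operators in Example 2.1 of [13] satisfy (v). For elements of $B$, juxtaposition and powers always refer to $\circ$, and $x^0=e$.

The decision process has nodes $1,\dots,K$, a finite action set and a finite cost set $E\subset B$. Action $a$ at node $i$ leads to node $j$ at cost $y$ with probability $p^a(j,y|i)$. We assume that the hitting time $\tau$ of the target $K$ is almost surely finite under every policy. A policy may use all past nodes, actions and costs. We put
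$$Z=Y_1Y_2\cdots Y_\tau,\qquad F^\pi(i)=E_i^\pi[Z],\qquad F^*(i)=\inf_\pi F^\pi(i).$$

We use the following theorem of Strauch [15]: a total cost problem with countably many states, finitely many actions and nonnegative costs has a deterministic stationary policy that is optimal from every state. In particular, $F^*(i)$ equals the value $F^*(i,e)$ of [13].

For $z\in B$ let
$$B_z=\{x\in B: x\le z^n\text{ for some }n\}.$$
This set is closed under $\circ$. The *height* $H$ of $z$ is the least $n\ge0$ with $z^n=z^{n+1}$, and $H=\infty$ if there is no such $n$. The powers of $z$ increase strictly up to exponent $H$ and are constant afterwards. Hence
$$z^a\le z^b\quad\Longrightarrow\quad \min(a,H)\le b. \tag{2.1}$$

For real numbers $t,c\ge 0$ we write
$$x\approx_c t$$
if $z^a\le x\le z^b$ for some nonnegative integers $a\ge t-c$ and $b\le t+c$. If this relation holds for two elements, it holds for every element between them. From (v) and (2.1) we obtain
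$$x\approx_c t,\ \ x'\approx_{c'}t'\quad\Longrightarrow\quad xx'\approx_{c+c'}t+t', \tag{2.2}$$
$$x\approx_c t,\ \ x\approx_{c'}t',\ \ t+c<H\quad\Longrightarrow\quad |t-t'|\le c+c'. \tag{2.3}$$

Throughout the paper $C=10^6$.

## 3. Additive weights

In this section $z$ is fixed. We begin with Eudoxus' definition of a ratio, whose existence we obtain from the Stern–Brocot construction [5].

**Lemma 3.1.** *For each $x\in B_z$ there is a real number $w(x)\ge0$ such that, for all integers $j\ge1$ and $k\ge0$,*
$$k<jw(x)\ \Rightarrow\ z^k\le x^j,\qquad k>jw(x)\ \Rightarrow\ x^j\le z^k. \tag{3.1}$$

Proof. We maintain fractions $p/q<p'/q'$ with $p'q-pq'=1$ such that $z^k\le x^j$ whenever $k/j\le p/q$, and $x^j\le z^k$ whenever $k/j\ge p'/q'$. We start with $0/1$ and $1/0$.

If $x^{q+q'}\le z^{p+p'}$, replace the upper fraction by $(p+p')/(q+q')$. Otherwise replace the lower one. A pair $(k,j)$ whose quotient lies between the discarded fraction and the new one is a nonnegative integer combination of their two pairs. So (v) shows that the required properties persist.

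Since $x\in B_z$, the fraction $1/0$ is eventually replaced. The nested intervals then have lengths $1/(qq')\to0$, and their common point satisfies (3.1). □

We fix such a number $w(x)$ for each $x\in B_z$. If all powers of $x$ are at most $z$, we take $w(x)=0$, which satisfies (3.1). Note that
$$x^j\approx_1 jw(x). \tag{3.2}$$

When $C\le H<\infty$ we put $L=\lfloor H/20\rfloor$. Then $L\ge 5\cdot10^4$ and $20L\le H\le21L$. The first two parts of the next lemma are the classical argument [4].

**Lemma 3.2.** *Let $x,y\in B_z$ and $s=w(x)+w(y)$.*

(i) *$(xy)^n$ lies between $x^ny^n$ and $y^nx^n$ for every $n\ge1$.*

(ii) *If $H=\infty$, then $w(xy)=s$.*

(iii) *If $C\le H<\infty$ and $s\le L$, then $|w(xy)-s|\le 3s/L$.*

Proof. If $xy\le yx$, replacing a factor $xy$ by $yx$ cannot decrease a product. Sorting the factors in both directions gives (i). The case $yx\le xy$ is symmetric.

By (i), (2.2) and (3.2), we have $(xy)^n\approx_2 ns$. Also $(xy)^n\approx_1nw(xy)$. So (2.3) gives
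$$|w(xy)-s|\le3/n\qquad\text{whenever } ns+2<H.$$
For (ii), and for (iii) with $s=0$, let $n\to\infty$. In the remaining case take $n=\lceil L/s\rceil$. □

**Remark.** The estimate in (iii) cannot by itself give a bounded error. For a product of $n$ letters with multiplicities $n_i$, consider
$$n+H^{-1}\sum_i n_i\ln(n/n_i),$$
a form of Ribe's function [14]. It satisfies the estimate and is exact on powers of one letter. Yet on $L$ distinct letters its error is of order $\ln H$.

To remove this logarithm we approximate weights by fractions. If $q$ is the largest denominator that occurs, the fractions add exactly on products of weight well below $L/q^3$. This leaves only $O(\log q)$ dyadic scales. On those scales, an element with denominator $q$ provides a finer unit of measurement, which gains a factor of order $q$.

In Lemmas 3.3–3.6 we assume $C\le H<\infty$. Call an integer $q\ge1$ *available* if there are $g\in B_z$ and an integer $p$ coprime to $q$ such that $\alpha=w(g)$ satisfies
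$$\alpha>0,\qquad q\alpha\le L,\qquad |q\alpha-p|\le1/q .$$
For Lemmas 3.3–3.5 we fix such $q,g,p$ and put $\varepsilon=3/q$.

A *word* is a finite sequence of the letters $z$ and $g$, possibly empty. Inequalities between words refer to their products in $B$. If $u$ has $k$ letters $z$ and $j$ letters $g$, put $|u|=k+j\alpha$. Words of the form $z^kg^j$ are called *standard*.

**Lemma 3.3.**

(i) *For $t\ge L$, the interval $(t,t+\varepsilon)$ contains a number $k+j\alpha$ with integers $k\ge0$ and $0\le j<q$.*

(ii) *If $u,u'$ are standard and $|u|<|u'|$, then $u\le u'$.*

(iii) *If $u,u'$ are any words with $u\le u'$ and $|u'|\le14L$, then $|u|<|u'|+2\varepsilon$.*

Proof. (i) The closed middle third of the interval contains a multiple of $1/q$. Write it as $k+jp/q$ with $0\le j<q$. Since $|j\alpha-jp/q|<1/q$, the number $k+j\alpha$ lies in the interval. Moreover $k\ge0$, because $j\alpha\le L\le t$.

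(ii) Let $u=z^kg^j$ and $u'=z^{k'}g^{j'}$. The case $k\le k'$, $j\le j'$ is clear. If $k>k'$, then $k-k'<(j'-j)\alpha$, so $z^{k-k'}\le g^{j'-j}$. Multiply by $z^{k'}$ on the left and $g^j$ on the right. If $j>j'$, then similarly $g^{j-j'}\le z^{k'-k}$, and we multiply by $z^k$ on the left and $g^{j'}$ on the right.

(iii) We first show that for standard words
$$u\le u',\ \ |u'|\le16L\quad\Longrightarrow\quad |u|<|u'|+\varepsilon. \tag{3.3}$$
Suppose that $|u|\ge|u'|+\varepsilon$. List the numbers $k+j\alpha\ge L$, with integers $k,j\ge0$, as $L=d_0<d_1<\cdots$. They tend to infinity, and $d_{n+1}-d_n<\varepsilon$ by (i).

Choose a representation $d_n=k+j\alpha$ and put $u_n=z^kug^j$ and $u_n'=z^ku'g^j$. These words are standard, $u_n\le u'_n$, and $|u'_{n+1}|<|u_n|$. By (ii),
$$u'_{n+1}\le u_n\le u'_n .$$
But (ii) also gives $u'_0\le z^{H-1}$, and $z^H\le u'_n$ for large $n$. This contradicts $z^{H-1}<z^H$ and proves (3.3).

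Now let $u,u'$ be arbitrary. Reversing the order of all products preserves the hypotheses and the assertion, so we may assume $zg\le gz$. Sorting letters gives
$$z^kg^j\le u\le u'\le g^{j'}z^{k'},$$
where $|u|=k+j\alpha$ and $|u'|=k'+j'\alpha$. By (i) there are integers $0\le a<q$ and $m$ with $m-\varepsilon<(a+j')\alpha<m$. Hence
$$z^kg^{a+j}\le g^az^kg^j\le g^{a+j'}z^{k'}\le z^{m+k'} .$$
The two outer words are standard, and $m+k'<|u'|+a\alpha+\varepsilon\le16L$. So (3.3) gives
$$|u|+a\alpha<m+k'+\varepsilon<|u'|+a\alpha+2\varepsilon. \qquad □$$

We next use words to measure other elements.

**Lemma 3.4.** *There is a nondecreasing function $h$ on $\{x\in B:x\le z^{5L}\}$ with $h(e)=0$ such that*

(i) *$|h(z^k)-k|\le6$ for $0\le k\le5L$;*

(ii) *$|h(xy)-h(x)-h(y)|\le33/q$ whenever $xy\le z^{5L}$.*

Proof. For $X\in B$ with $X\le z^{13L}$ define
$$\mu(X)=\max\{|u|: u\text{ is a word and }u\le X\}.$$
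The maximum exists by Lemma 3.3(iii), and $\mu$ is nondecreasing. The same lemma shows that every word $u\le z^{13L}$ satisfies
$$|u|\le\mu(u)<|u|+2\varepsilon. \tag{3.4}$$

We claim that if $X,X'\ge z^L$ and $XX'\le z^{13L}$, then
$$\mu(X)+\mu(X')\le\mu(XX')\le\mu(X)+\mu(X')+4\varepsilon. \tag{3.5}$$
The first inequality follows by concatenating words. For the second, use Lemma 3.3(i) to choose words with
$$\mu(X)<|u|<\mu(X)+\varepsilon,\qquad \mu(X')<|u'|<\mu(X')+\varepsilon .$$
Then $X<u$ and $X'<u'$, so $XX'\le uu'$. Also $|uu'|<\mu(XX')+2\varepsilon\le14L$. Lemma 3.3(iii) now gives $\mu(XX')<|uu'|+2\varepsilon$, which proves (3.5).

Next let $X,X'\ge z^L$ and suppose that $Xy,X'y\le z^{6L}$. Choose a standard word $u$ with
$$\mu(X)+4\varepsilon<|u|<\mu(X)+5\varepsilon .$$
Then $z^L\le u\le z^{7L}$ by Lemma 3.3(ii). By (3.4) and (3.5) we have $\mu(X'X)<\mu(uX')$, and hence $X'X<uX'$. Multiplying on the right by $y$, we get
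$$\mu(X')+\mu(Xy)\le\mu(X'Xy)\le\mu(uX'y)\le\mu(X)+\mu(X'y)+11\varepsilon .$$
By symmetry, the increments $\mu(Xy)-\mu(X)$ and $\mu(X'y)-\mu(X')$ differ by at most $11\varepsilon=33/q$.

Put $h(x)=\mu(z^Lx)-\mu(z^L)$. Then (i) follows from (3.4). For (ii), take $X=z^Lx$ and $X'=z^L$ above. □

**Lemma 3.5.** *There is a function $\psi\ge0$ on $\{x\in B_z:w(x)\le L\}$ such that*

(i) *$|\psi(x)-w(x)|\le7w(x)/L$;*

(ii) *if $w(x)+w(y)\le L/2$, then $w(xy)\le L$ and*
$$|\psi(xy)-\psi(x)-\psi(y)|\le\frac{400}{qL}\,\bigl(\psi(x)+\psi(y)\bigr).$$

Proof. If $w(x)>0$, put $n(x)=\lceil L/w(x)\rceil$ and $\psi(x)=h(x^{n(x)})/n(x)$. If $w(x)=0$, put $\psi(x)=0$. Statement (i) follows from (3.2) and Lemma 3.4(i).

Let $\eta=33/q$. We show that
$$|h(x^m)-m\psi(x)|\le5\eta\qquad\text{whenever } mw(x)\le3L. \tag{3.6}$$
The argument is the doubling device of Hyers [7]. By (3.2), every power used in it is at most $z^{4L+1}$, so Lemma 3.4 applies.

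If $w(x)=0$, the numbers $h(x^m)$ are nonnegative and bounded, and $h(x^{2m})\ge2h(x^m)-\eta$. Their supremum is therefore at most $\eta$.

If $w(x)>0$, let $n=n(x)$ and $b_m=h(x^m)-m\psi(x)$. Then $b_0=b_n=0$ and $|b_{i+j}-b_i-b_j|\le\eta$. Let $\beta=\max_{m\le n}|b_m|$ be attained at $m$. Removing $n$ from the index $2m$ if necessary, we find
$$2\beta-\eta\le|b_{2m}|\le\beta+\eta .$$
So $\beta\le2\eta$. An index in (3.6) is at most $3n$, and each removal of $n$ from it costs at most $\eta$. This proves (3.6).

Now let $s=w(x)+w(y)\le L/2$. By Lemma 3.2(iii), $|w(xy)-s|\le3s/L$. This gives $w(xy)\le L$ and settles the case $s=0$.

For $s>0$ let $n=n(xy)$, so that $ns\le3L$. By Lemma 3.2(i) and Lemma 3.4, the number $h((xy)^n)$ is within $\eta$ of $h(x^n)+h(y^n)$. With (3.6) this gives
$$|\psi(xy)-\psi(x)-\psi(y)|\le\frac{11\eta}{n}\le\frac{363\,w(xy)}{qL}.$$
Finally $w(xy)\le(1+3/L)s$ and $\psi(x)+\psi(y)\ge(1-7/L)s$, which yields (ii). □

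The following lemma is the main step.

**Lemma 3.6.** *If $y_1,\dots,y_n\in B_z$ and $S=\sum_i w(y_i)\le L/4$, then $y_1\cdots y_n\approx_{630}S$.*

Proof. Put $v=y_1\cdots y_n$. If $S=0$, Lemma 3.2(iii) gives $w(v)=0$, and (3.2) applies. So let $S>0$. A *block* is a run of consecutive terms $y_i$. We denote a block and its product by the same letter $x$, and write $s(x)$ for the sum of the weights of its terms.

For $x\in B_z$ with $0<w(x)\le L$, Dirichlet's approximation theorem [6] gives a reduced fraction $r(x)=p_x/q_x$ with
$$1\le q_x\le L/w(x),\qquad |q_xw(x)-p_x|\le w(x)/L .$$
Thus $q_x$ is available. For $w(x)=0$ put $r(x)=0/1$. In both cases
$$|r(x)-w(x)|\le w(x)/L. \tag{3.7}$$
Let $q$ be the largest $q_x$ over all blocks $x$ with $0<w(x)\le L$. Put $\theta=L/(20q^3)$.

We claim that every block $x$ with $s(x)\le\theta$ satisfies
$$r(x)=\sum_{y_i\text{ in }x}r(y_i),\qquad |w(x)-s(x)|\le3s(x)/L. \tag{3.8}$$
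This is clear for one term. Let $x=x'y$, where $y$ is the last term and $x'$ satisfies (3.8). Then $t=w(x')+w(y)\le2\theta$, and Lemma 3.2(iii) gives $w(x)\le2t\le L$. By that lemma and (3.7),
$$|r(x)-r(x')-r(y)|\le\frac{2t+3t+t}{L}\le\frac{12\theta}{L}<\frac1{q^3}.$$
The left side is a rational number with denominator at most $q^3$, so it is zero. This proves the first part of (3.8).

Summing (3.7) over the terms now gives $|r(x)-s(x)|\le s(x)/L$. Together with (3.7) for $x$, this gives $w(x)\le 2s(x)$ and then the second part of (3.8).

Cut the sequence into blocks from the left. At each stage take the longest block with $s(x)\le\theta$, or a single term if its weight exceeds $\theta$. Two consecutive blocks have total weight greater than $\theta$. Hence the number of blocks is at most
$$2S/\theta+1\le10q^3+1\le2^{5q}.$$

Take $\psi$ from Lemma 3.5 for this $q$. Each of our blocks is a single term or satisfies (3.8), so
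$$|\psi(x)-s(x)|\le11s(x)/L .$$
Join neighbouring blocks in pairs, leaving at most one block unpaired, and repeat. After at most $5q$ rounds only $v$ remains. By induction, every block after $j\le5q$ rounds satisfies
$$\Bigl(1-\frac{11}L\Bigr)\Bigl(1-\frac{400}{qL}\Bigr)^js(x)\le\psi(x)\le\Bigl(1+\frac{11}L\Bigr)\Bigl(1+\frac{400}{qL}\Bigr)^js(x).$$
Indeed, these bounds imply $|\psi(x)-s(x)|\le2500s(x)/L$, and hence $w(x)\le2s(x)$. Two neighbouring blocks $x,x'$ therefore have $w(x)+w(x')\le2S\le L/2$, and Lemma 3.5(ii) applies in the next round.

For the last block we obtain
$$|w(v)-S|\le(14+2500)S/L\le629 .$$
The assertion follows from (3.2). □

We can now prove the representation theorem.

**Theorem 3.1.** *Let $(B,\circ)$ satisfy* (i)–(v), *and let $z\in B$. There is a function $w:B_z\to[0,\infty)$ such that*
$$y_1\circ\cdots\circ y_n\ \approx_C\ w(y_1)+\cdots+w(y_n)$$
*for all $n\ge1$ and all $y_1,\dots,y_n\in B_z$. Moreover, $w(y)=0$ whenever all powers of $y$ are at most $z$.*

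Proof. If $H<C$, the function $w=0$ works, because $B_z$ lies between $z^0$ and $z^H$. Otherwise we use the weights fixed after Lemma 3.1. For $H=\infty$ the assertion follows from Lemma 3.2(ii) and (3.2).

Let $C\le H<\infty$, and put $v=y_1\cdots y_n$ and $S=\sum_i w(y_i)$.

Suppose first that $S\le3H$. Cut the sequence as in the preceding proof, with $L/4$ in place of $\theta$. There are at most $8S/L+1\le505$ blocks. Each block $x$ satisfies $x\approx_{630}s(x)$, by Lemma 3.6 or by (3.2). Since $505\cdot630<C$, (2.2) gives $v\approx_CS$.

Suppose next that $S>3H$. If some term has weight greater than $H$, it is at least $z^H$ by (3.1). If not, some initial block has weight in $(2H,3H]$. That block is at least $z^H$ by the first case, since $2H-C\ge H$. Either way $v=z^H=z^{\lfloor S\rfloor}$, so $v\approx_1S$. □

**Corollary 3.1.** *Let $v,v'$ be products of elements of $B_z$, with total weights $S,S'$.*

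(i) *If $S\le S'$, then $v\le v'\circ z^{2C}$. In particular, this holds when $v$ and $v'$ have the same factors in different orders.*

(ii) *If $H<\infty$ and $v\le v'<z^H$, then $S\le S'+2C$.*

Proof. Take $z^a\le v\le z^b$ and $z^{a'}\le v'\le z^{b'}$ as in Theorem 3.1. In (i) we have $b\le a'+2C$. In (ii) we have $a<H$, so (2.1) gives $a\le b'$. □

## 4. Nearly optimal policies

We return to the decision process. The costs in $E$ need not all be bounded by powers of the smallest one, as the operator $\max$ shows. We therefore divide them into ranks, assuming $E\ne\{e\}$.

Let $z_1$ be the least cost greater than $e$. Let $z_{c+1}$ be the least cost outside $B_{z_c}$, as long as there is one. The *rank* of a cost $y>e$ is the least $c$ with $y\in B_{z_c}$. Its *weight* is the one given by Theorem 3.1 with $z=z_c$. The unit has rank and weight $0$.

The *summary* of a sequence of costs is the pair $(c,s)$, where $c$ is the highest rank in the sequence and $s$ is the total weight of the costs of that rank. It starts at $(0,0)$. A new cost of rank $c'$ and weight $s'$ changes it to
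$$(c,s)\ \text{ if } c'<c,\qquad (c,s+s')\ \text{ if } c'=c,\qquad (c',s')\ \text{ if } c'>c .$$
Put $z_0=e$ and define
$$U(c,s)=z_c^{\,\max(1,\lceil s\rceil-C)},\qquad \Delta=\max_{c\ge1}\ \sup_{n\ge1}\,\bigl(z_c^{\,n+1}-z_c^{\,n}\bigr).$$
Let $(c_\tau,s_\tau)$ be the summary at the target, and let $G^*(i)=\inf_\pi E_i^\pi[U(c_\tau,s_\tau)]$. When there is only one positive rank, this is an expected utility problem for a sum, with the sequence of unit costs treated separately.

**Theorem 4.1.** *Under the assumptions of Section 2, the following hold.*

(i) *On every path to the target,*
$$U(c_\tau,s_\tau)\le Z\le U(c_\tau,s_\tau)\circ z_{c_\tau}^{\,2C}.$$

(ii) *There is a deterministic policy $\hat\pi$, depending only on the current node and summary, such that for every node $i$*
$$G^*(i)\le F^*(i)\le F^{\hat\pi}(i)\le G^*(i)+2C\Delta .$$

Proof. (i) Write $(c,s)$ for the final summary. If $c=0$, all three terms equal $e$. Let $c\ge1$. All powers of a cost of lower rank are below $z_c$, so such a cost has weight zero relative to $z_c$. Theorem 3.1 with $z=z_c$ therefore gives $Z\approx_Cs$. Also $Z\ge z_c$, since a cost of rank $c$ has occurred. With $k=\max(1,\lceil s\rceil-C)$ we obtain $z_c^k\le Z\le z_c^{k+2C}$.

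(ii) The node and the summary form a controlled Markov chain with countably many states. Charge the nonnegative cost $U(c,s)-e$ once, on arrival at the target. By Strauch's theorem, a deterministic stationary policy $\hat\pi$ of this chain attains $G^*$. By (i), $U\le Z\le U+2C\Delta$ at the target. Taking expectations gives the assertion. □

The bound $2C\Delta$ involves neither the graph, nor the transition probabilities, nor the hitting time. It is informative when $\Delta<\infty$, and for the operator $\max$ it is zero.

For a single rank of finite height, the weights can be made explicit and the sum can be kept in a finite counter. Let $z>e$ have height $H<\infty$. Put $m(e)=0$ and $m(z^H)=H^2$. For $y\in B$ with $z\le y<z^H$, define
$$n=\max\{j:y^j<z^H\},\qquad k=\max\{j:z^j\le y^n\},\qquad m(y)=\lfloor Hk/n\rfloor .$$
Repeated squaring and binary search find $m(y)$ with $O(\log H)$ evaluations of $\circ$.

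**Theorem 4.2.** *Under the assumptions of Section 2, let $z>e$ have finite height $H$, and suppose that every cost is $e$ or lies in $[z,z^H]$. Put*
$$M_j=\min\bigl(H^2,\ m(Y_1)+\cdots+m(Y_j)\bigr).$$

(i) *$Z\approx_{C+12}M_\tau/H$ on every path to the target.*

(ii) *There is a deterministic policy $\hat\pi$, depending only on the current node and the counter $M_j\in\{0,\dots,H^2\}$, such that for every node $i$*
$$F^{\hat\pi}(i)\le F^*(i)+2(C+12)\max_{j\ge1}\,(z^{j+1}-z^j).$$

Proof. (i) For $H<C$ this is immediate from $e\le Z\le z^H$. Let $H\ge C$, so that the weights of Theorem 3.1 satisfy (3.1). Put $\bar w=m/H$.

Let $z\le y<z^H$. Then $1\le n\le k<H$, so $1\le\bar w(y)\le H$. From $z^k\le y^n<z^{k+1}$ and (3.1) we get $|k-nw(y)|\le1$. Also $z^H=y^{2n}\le z^{2k+2}$, so $H\le4k$. Hence
$$|\bar w(y)-w(y)|\le\frac1H+\frac1n\le\frac{1+4k/n}{H}\le\frac{6\bar w(y)}H .$$

Consider a sequence of costs below $z^H$ with $\sum\bar w\le2H$. For it, $\sum\bar w$ and $\sum w$ differ by at most $12$. By Theorem 3.1, its product $v$ satisfies $v\approx_{C+12}\sum\bar w$. This proves (i) when $M_\tau<H^2$.

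If $M_\tau=H^2$, take the shortest initial part of the path with $\sum\bar w\ge H$. It has $\sum\bar w\le2H$. Either it contains the cost $z^H$, or the preceding estimate applies to it. In both cases $z^{\max(0,H-C-12)}\le Z\le z^H$, as required.

(ii) The counter is zero exactly when all costs so far equal $e$. Give it the terminal value $e$ in that case, and $z^{\max(1,\lceil M_\tau/H\rceil-C-12)}$ otherwise. The proof of Theorem 4.1(ii) then applies. □

Thus it suffices to solve an ordinary stochastic shortest path problem with $K(H^2+1)$ states. The imbedded parameter itself can take $2^H$ values with only two costs, as the end of Example 5.2 shows.

## 5. Numerical examples

The first example shows that exactly additive weights need not exist, even for a commutative operator of large height.

**Example 5.1.** Let $n\ge2$ and
$$B=\{0,3,6,\dots,3n\}\cup\{3n+1,3n+2,\dots,9n\}.$$
Put $x\circ y=\min(x+y+\beta(x,y),\,9n)$. Here $\beta(x,y)=1$ if the residues of $x$ and $y$ modulo $3$ are $1$ and $2$ in some order, and $\beta(x,y)=0$ otherwise.

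Conditions (i) and (iii)–(v) are clear. For associativity, take three elements. If one is a multiple of $3$, both bracketings give the truncated sum with the correction $\beta$ of the other two. If none is, both bracketings give $9n$.

Take $z=3$, which has height $3n$, and let $a=3n+1$ and $b=3n+2$. Then
$$a\circ a=b\circ z^n,\qquad a\circ b=b\circ b=a\circ z^{n+1},$$
and these products are below $z^{3n}$. Suppose that Corollary 3.1(ii) held with a constant $\gamma$ in place of $2C$, for some weights with $w(z)=1$. Then
$$2w(a)-w(b)\le n+\gamma,\qquad 2w(b)-w(a)\ge n+1-\gamma,\qquad w(b)-w(a)\le\gamma .$$
These inequalities give $1-2\gamma\le3\gamma$. So $\gamma\ge1/5$, however large the height is.

The second example shows that the loss in Theorem 4.1(ii) can be of order $\Delta$.

**Example 5.2.** Order the finite strings in two letters $z<y$ first by length and then lexicographically, and let $\circ$ be concatenation. Embed the strings increasingly in the real line, sending $z^n$ to $n$ and the other strings of length $n$ into $(n,n+1)$. We may arrange that
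$$zy=2.1,\quad yz=2.9,\quad zyz=3.1,\quad zyy=3.2,\quad yzz=3.3,\quad yzy=3.9 .$$
Conditions (i)–(v) hold. For $E=\{e,z,y\}$ there is one positive rank, and $\Delta=1$.

Let $5$ be the target. The transitions from nodes $1,2,3$ do not depend on the action:
$$p(2,z|1)=p(3,y|1)=\tfrac12,\qquad p(4,y|2)=p(4,z|3)=1 .$$
At node $4$ let
$$p^{a_1}(5,z|4)=1,\qquad p^{a_2}(5,e|4)=p^{a_2}(5,y|4)=\tfrac12 .$$
The conditional expectations of $Z$ at node $4$ are as follows.

| Past costs | $a_1$ | $a_2$ |
|---|---|---|
| $z,\ y$ | $3.1$ | $2.65$ |
| $y,\ z$ | $3.3$ | $3.4$ |

Hence $F^*(1)=2.975$. The two histories have the same summary for every choice of weights. A policy using only the node and the summary therefore has value at least $3.025$, and it loses at least $\Delta/20$.

If all strings of length at least $H$ are identified with $z^H$, we obtain an operator on $2^H$ elements, generated by $z$ and $y$, in which $z$ has height $H$.

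The last example shows that both halves of (v) matter.

**Example 5.3.** For integer pairs $(a,b)$ with $a\ge1$ and $b\ge0$, put
$$(a,b)\circ(a',b')=(aa',\ a'b+b').$$
Identify $(a,b)$ with the real number $b+1-1/a$, so that pairs are ordered first by $b$ and then by $a$. Conditions (i)–(iv) hold with $e=(1,0)$, and $\circ$ is nondecreasing in its first argument.

For $z=(1,1)$ and $y=(2,1)$ we have $z^k=(1,k)$ and $y\le z^2$. However,
$$y^n=(2^n,2^n-1)\ge z^{2^n-1}.$$
So no finite weight $w(y)$ and no constant $c$ give $y^n\approx_c nw(y)$ for all $n$. Reversing the order of the arguments gives the same conclusion for the other half of (v).
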